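# Three Shifts Suffice: A Globally Convergent Shifted QR Algorithm for Every Complex Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deterministic shift strategy for the Hessenberg QR algorithm is constructed that needs no hypothesis on eigenvalues or eigenvectors. Let $H$ be any unreduced complex $n\times n$ Hessenberg matrix and let $0<\delta\le 1/2$. From $O(\log(1/\delta))$ trial linear solves one obtains at most three shifts whose QR steps, in exact arithmetic, reduce the last subdiagonal entry to at most $\delta\|H\|$ in modulus. Two shifts do not suffice for deterministic methods that use the same information and a number of solves independent of $n$. A second version makes no trial solves. It deflates an eigenvalue after $O(\log(1/\delta))$ QR steps by a variant of aggressive early deflation, and it is valid in floating point arithmetic with $O(\log(n/\delta))$ bits. The constants are absolute but very large. The proofs rest on a quantitative Liouville theorem that holds for every bounded function on the plane.

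**Keywords:** shifted QR algorithm, inverse iteration, nonsymmetric eigenvalue problem, global convergence, early deflation.

## 1 Introduction

The shifted QR algorithm is the standard method for the dense eigenvalue problem. Each of its steps carries out a shifted inverse iteration, and the simplest choice of shift gives the Rayleigh quotient iteration (Watkins, 1982). Mahony and Absil (2003) analysed a continuous-time form of that iteration for symmetric matrices. Along their flow the Rayleigh quotient rises at a constant rate until the shifted linear system becomes singular, and an eigenvector is reached in finite time. They named the global behaviour of the shifted QR algorithm as an application for such a theory.

For Hermitian matrices, Wilkinson's shift reduces a subdiagonal entry to relative size $\delta$ in $O(\log(1/\delta))$ steps (Wilkinson, 1968; Hoffmann & Parlett, 1978). For real nonsymmetric matrices the Rayleigh shift can fail on open sets (Batterson & Smillie, 1990). Whether some strategy converges rapidly on nonsymmetric matrices has been asked since the 1960s (cf. Parlett, 1974; Smale, 1997).

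The closest earlier result is due to Banks, Garza-Vargas and Srivastava (2021). They treat diagonalizable matrices with a known bound $B$ on the eigenvector condition number, using $O(\log(1/\delta))$ steps of degree about $\log B\log\log B$, selected by trial steps. An arbitrary matrix is covered after a random perturbation. Their floating point version is randomized, and for arbitrary input its QR steps use $O(\log^2(n/\delta)\log\log(n/\delta))$ bits (Banks *et al.*, 2022a). By a different method, Colbrook (2026) diagonalizes a nearby matrix deterministically in $O(n^3\,\mathrm{polylog}(n/\delta))$ exact operations.

In this paper the conditioning hypothesis, the randomness and the growing degree are all removed. In exact arithmetic, at most three QR steps deflate any unreduced Hessenberg matrix to accuracy $\delta$, and their shifts are found in $O(n^2\log(1/\delta))$ operations (Theorem 4.1). If early deflation is allowed, the shifts can be computed from a trailing window of order $O(\log(1/\delta))$, without trial solves, and $O(\log(n/\delta))$ bits suffice (Theorem 4.5).

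As in the Rayleigh quotient flow, a scalar quantity is forced to grow at a fixed rate. Here it is a weighted second divided difference of the resolvent. Its growth is an effective form of the classical proof, by Liouville's theorem, that the spectrum is not empty. Testing candidate shifts on a net by norms of resolvent products is an idea of Banks *et al.* (2021, 2022b). Early deflation is due to Braman, Byers and Mathias (2002), and its Krylov subspace interpretation to Kressner (2008).

Section 2 recalls the link with inverse iteration and shows that a broad class of conventional strategies cannot converge rapidly. Section 3 contains two lemmas on bounded functions of a complex variable. These are applied to the QR algorithm in Section 4. Section 5 discusses the limits of the results.

## 2 The QR Step and Shifted Inverse Iteration

This section fixes the notation and identifies the quantity that the shifts must make large.

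Throughout, $H\in\mathbb C^{n\times n}$ is upper Hessenberg and $n\ge2$. It is *unreduced* if no subdiagonal entry vanishes. Vectors are rows, $e=(0,\dots,0,1)$, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the spectral norm. Constants in $O(\cdot)$ are absolute, and square roots and comparisons count as operations. For a tolerance $\varepsilon>0$ put
$$L=\log_2(2+\|H\|/\varepsilon).$$

The QR steps with shifts $\sigma_1,\sigma_2,\dots$ start from $H_0=H$ and are given by
$$H_{t-1}-\sigma_t=Q_tR_t,\qquad H_t=R_tQ_t+\sigma_t=Q_t^*H_{t-1}Q_t. \tag{1}$$
Here $R_t$ is upper triangular and $Q_t$ is a unitary Hessenberg matrix formed from $n-1$ plane rotations. A step costs $O(n^2)$ operations. Write $\rho_t$ for the modulus of the last diagonal entry of $R_t$.

**Lemma 2.1** *One has $|(H_t)_{n,n-1}|\le|e(H_t-\sigma_t)|=\rho_t$. If $p(z)=\prod_{i\le t}(z-\sigma_i)$ and $p(H)$ is invertible, then*
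$$\rho_1\cdots\rho_t=|e\,p(H)^{-1}|^{-1}=|e\,p(H_t)|, \tag{2}$$
*and $e(Q_1\cdots Q_t)^*$ is parallel to $e\,p(H)^{-1}$. If $H$ is unreduced and $\sigma_1$ is an eigenvalue, then $\rho_1=0$.*

**Proof** These facts are standard. The first holds because $eR_t$ is a multiple of $e$. With $Q=Q_1\cdots Q_t$ and $R=R_t\cdots R_1$, induction gives $p(H)=QR$ and $p(H_t)=RQ$. The second statement follows on taking last rows of $R^{-1}Q^*$ and $RQ$. If $H$ is unreduced, the first $n-1$ columns of $H-\sigma_1$ are independent, so only the last diagonal entry of $R_1$ can vanish. △

Define $y(\sigma)=e(H-\sigma)^{-1}$. Evaluating this row, or finding that $\sigma$ is an eigenvalue, is called a *solve* and costs $O(n^2)$ operations. By the resolvent identity, the divided differences of $y$ are
$$y[a_1,\dots,a_j]=e(H-a_1)^{-1}\cdots(H-a_j)^{-1}. \tag{3}$$
A large divided difference therefore gives shifts that deflate.

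The usual shifts are read from the trailing $k\times k$ block $W_t$ of $H_t$. Let $\beta_t$ be the largest modulus of a subdiagonal entry of $W_t$, and normalize $R_t$ to have nonnegative diagonal. Call a strategy *conventional*, with parameters $k\ge2$ and $K\ge0$, if $\sigma_{t+1}$ is a deterministic function of $W_0,\dots,W_t$ and
$$|\sigma_{t+1}|\le\max_{s\le t}\,(\|W_s\|+K\beta_s).$$
This includes the Rayleigh, Wilkinson and Francis shifts. It also includes any schedule of exceptional shifts obtained by adding bounded multiples of the trailing subdiagonal entries. The familiar cyclic permutation example extends to all of them.

**Proposition 2.2 (stagnation)** *For every conventional strategy, every $m\ge1$ and every $n\ge m+k$, there is an $H$ with $\|H\|\le(K+1)m+1$ such that all subdiagonal entries of $H_0,\dots,H_m$ equal $1$.*

**Proof** Let $C$ have ones on the subdiagonal and in position $(1,n)$, and zeros elsewhere. Let $H=C+\mathrm{diag}(d_1,\dots,d_n)$. The matrix $C^*(H-d_1)$ is upper triangular with unit diagonal. Hence the step with shift $d_1$ produces $C+\mathrm{diag}(d_2,\dots,d_n,d_1)$.

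Take $d=(\sigma_1,\dots,\sigma_m,0,\dots,0)$. Then $W_0,\dots,W_t$ involve only $\sigma_1,\dots,\sigma_t$, so $\sigma_{t+1}$ can be defined recursively as the shift that the strategy selects. Induction gives $|\sigma_t|\le(K+1)t$. △

For fixed $k$ and $K$, a conventional strategy thus needs order $\min(n,1/\delta)$ steps in the worst case before any subdiagonal entry falls below $\delta\|H\|$.

## 3 Divided Differences and the Cauchy–Riemann Equation

No matrices appear in this section. It is shown how to find a large second divided difference of a bounded function $g:\mathbb C\to\mathbb C^n$. The function need not be continuous.

A *triangle* always means a right isosceles triangle, identified with its vertex set
$$\tau=\{c-s,\ c+s,\ c+is\},\qquad c,s\in\mathbb C,\ s\ne0.$$
Its *centre* is $c$ and its *radius* is $r(\tau)=|s|$. The standard triangle is $\tau_0=\{-1,1,i\}$. With $p_\tau(z)=\prod_{a\in\tau}(z-a)$, put
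$$g[\tau]=\sum_{a\in\tau}\frac{g(a)}{p_\tau'(a)},\qquad \Phi(\tau)=r(\tau)^{1/2}\,|g[\tau]|.$$
For $\tau_0$ the three denominators are $2(1+i)$, $2(1-i)$ and $-2$. Therefore
$$\sum_{a\in\tau}|p'_\tau(a)|^{-1}<1.21\,r(\tau)^{-2}. \tag{4}$$

The divided difference on $\tau$ annihilates $1$ and $z$, and takes the value $i\bar s/s^2$ on $\bar z$. So if $\ell$ is the real-affine function that agrees with $g$ at the vertices of $\tau$, and $\bar\partial=\partial/\partial\bar z$, then
$$|\bar\partial\ell|=r(\tau)\,|g[\tau]|=r(\tau)^{1/2}\,\Phi(\tau). \tag{5}$$

A graded triangulation of the plane is attached to $\tau_0$ as follows. Let $h=2^{-11}$ and
$$S_j=\{z:\ |\mathrm{Re}\,z|,\ |\mathrm{Im}\,z|\le2^{j+1}\}.$$
*Ring* $0$ is $S_0$, and ring $j\ge1$ is the closure of $S_j\setminus S_{j-1}$. Tile ring $j$ by squares of side $2^{j+1}h$ and cut each square along both diagonals. For $j\ge1$, take each triangle of ring $j$ whose hypotenuse lies on $\partial S_{j-1}$ and halve it along its altitude.

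The triangles now meet edge to edge, and $-1$, $1$, $i$ are among their vertices. The triangles in ring $j$ have radius $2^jh$ or $2^{j-1/2}h$. Each ring has at most $2^{26}$ triangles and at most $2^{26}$ vertices. The *mesh* of a general triangle is the image of this one under $z\mapsto c+sz$.

**Lemma 3.1 (ascent)** *Let $g$ be bounded on the vertices of the mesh of $\tau$, and let $\Phi(\tau)>0$. Then for some $j\ge0$, ring $j$ contains a triangle $\tau'$ with*
$$\Phi(\tau')\ge2^{(j+1)/4}\,\Phi(\tau).$$

**Proof** The change of variable $z\mapsto c+sz$ multiplies all values of $\Phi$ by one constant. Assume therefore that $\tau=\tau_0$, and write $p(z)=(z^2-1)(z-i)$.

Let $\hat g$ be the piecewise real-affine interpolant of $g$ on the mesh. It is bounded and locally Lipschitz. For $|a|<R$ the Cauchy–Pompeiu formula states that
$$\hat g(a)=\frac1{2\pi i}\oint_{|z|=R}\frac{\hat g(z)}{z-a}\,dz-\frac1\pi\int_{|z|<R}\frac{\bar\partial\hat g(z)}{z-a}\,dA.$$
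The $C^1$ case is Theorem 1.2.1 of Hörmander (1990), and the Lipschitz case follows by mollification.

Divide by $p'(a)$ and sum over $a\in\tau_0$. This replaces the kernel by $1/p(z)$. Since $p$ is cubic and $\hat g$ is bounded, the contour integral tends to zero as $R\to\infty$. Thus
$$\Phi(\tau_0)\le\frac1\pi\int_{\mathbb C}\frac{|\bar\partial\hat g|}{|p|}\,dA. \tag{6}$$

Let $I_j$ be the integral of $1/(\pi|p|)$ over ring $j$. Among sets of area $16$, the integral of $|z-a|^{-1}$ is largest for a disc centred at $a$, where it equals $8\sqrt\pi$. Partial fractions and Eq. 4 give
$$I_0\le1.21\cdot8/\sqrt\pi<5.5.$$
On ring $j\ge1$ one has $|z|\ge2^j$ and $|p(z)|\ge(|z|^2-1)(|z|-1)\ge\frac38|z|^3$. Hence $I_j\le\frac{16}3\,2^{-j}$. So $I_j\le5.5\cdot2^{-j}$ for all $j$.

If the conclusion failed, Eqs. 5 and 6 would give
$$1\le\sum_{j\ge0}5.5\cdot2^{-j}\,(2^jh)^{1/2}\,2^{(j+1)/4}
=\frac{5.5}{2^{11/2}}\cdot\frac{2^{1/4}}{1-2^{-1/4}}<\frac{5.5\cdot7.5}{45}<1,$$
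a contradiction. △

The lemma suggests the following *search*, which starts at $\tau=\tau_0$.

1. If $|g[\tau]|\ge1$, stop and return $\tau$.
2. Otherwise scan the rings $j=0,1,2,\dots$ of the mesh of $\tau$ in a fixed order, evaluating $g$ at their vertices. On meeting a triangle $\tau'$ in ring $j$ with $\Phi(\tau')\ge2^{(j+1)/5}\Phi(\tau)$, replace $\tau$ by $\tau'$ and go to step 1.

To allow for rounding, call a run *admissible* if each test $\alpha\ge\beta$ is answered correctly, except possibly when $0.99\beta\le\alpha\le1.01\beta$.

**Lemma 3.2 (quantitative Liouville theorem)** *Suppose that $|g|\le2$ everywhere and $|g[\tau_0]|\ge\eta$, where $0<\eta\le1/2$. Then every admissible run stops after scanning at most $138+24\log_2(1/\eta)$ rings, and so after $O(\log(1/\eta))$ evaluations of $g$. Every triangle examined has radius at least $2^{-14}\eta^2$, and every point examined has modulus $O(1/\eta)$.*

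**Proof** Since $2^{1/20}>1.01$, the triangle of Lemma 3.1 is accepted if it is reached. Thus every scan ends. Since $0.99\cdot2^{1/30}>1$, a scan that ends in ring $j$ multiplies $\Phi$ by at least $2^{(j+1)/6}$. After completed scans of $J$ rings in total, the current triangle therefore satisfies
$$\Phi(\tau)\ge2^{J/6}\eta. \tag{7}$$

A scan begins only when $|g[\tau]|\le2$. By Eq. 7 this requires $r(\tau)\ge\eta^2/4$, so all triangles of its mesh have radius at least $2^{-14}\eta^2$. By Eq. 4, every triangle satisfies
$$\Phi\le2.5\,r^{-3/2}. \tag{8}$$
Hence $\Phi\le2^{23}\eta^{-3}$ on all triangles examined. Comparison with Eq. 7 gives $J\le138+24\log_2(1/\eta)$.

By Eqs. 7 and 8, an accepted triangle has radius $r'\le2\eta^{-2/3}$. If it lies in ring $j$ of the mesh of $\tau$, then all of rings $0,\dots,j$ lie within $2^{j+3/2}r(\tau)\le2^{13}r'$ of the centre of $\tau$. Summing over the scans bounds every point by $2^{14}J\eta^{-2/3}=O(1/\eta)$. △

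**Remark 3.3** Only the values at visited points affect a run. These values may be produced as the search proceeds, provided that no point receives two of them. The bounds also hold for a run that is interrupted: set $g=0$ at all other points and complete the run with exact tests. □

## 4 Global Behaviour of the Shifted QR Algorithm

The search is now applied to the resolvent. Subsection 4.1 treats ordinary deflation in exact arithmetic. Subsection 4.2 removes the trial solves and admits rounding errors.

### 4.1 Deflation in three steps

**Theorem 4.1 (three shifts)** *Let $H$ be any unreduced complex Hessenberg matrix and let $\varepsilon>0$. In exact arithmetic, a deterministic procedure using $O(L)$ solves, and $O(n^2L)$ operations in all, finds $m\le3$ shifts whose QR steps give*
$$|(H_m)_{n,n-1}|\le\varepsilon.$$
*The procedure uses only the inner products between the computed rows $y(\sigma)$, and whether a solve is singular.*

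**Proof** Divide $H$ by $\varepsilon$, so that $\varepsilon=1$, and put $M=\|H\|$. Run the search on $y$ with exact tests. Interrupt it if a requested point $\sigma$ is an eigenvalue or has $|y(\sigma)|\ge1$. In that event the single shift $\sigma$ gives $\rho_1\le1$, by Lemma 2.1.

All values passed to the search thus have norm less than $1$. If there is no interruption at the first three points, Eq. 3 gives
$$|y[\tau_0]|\ge\|p_{\tau_0}(H)\|^{-1}\ge(M+2)^{-3}.$$
By Lemma 3.2 and Remark 3.3, the search stops or is interrupted within $O(L)$ solves.

Suppose it returns $\{a_1,a_2,a_3\}$. Put $w_0=e$ and $w_j=y[a_1,\dots,a_j]$, so that $|w_3|\ge1$. Let $m\ge1$ be the first index with $|w_m|\ge1$. For the shifts $a_1,\dots,a_m$, Eqs. 2 and 3 give $\rho_m=|w_{m-1}|/|w_m|\le1$. △

The tolerance need not be fixed beforehand. Write $\xi(H)=|h_{n,n-1}|/\|H\|_F$, where $\|\cdot\|_F$ is the Frobenius norm.

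**Corollary 4.2 (global convergence)** *There is a rule assigning at most three shifts to each unreduced Hessenberg matrix such that, in exact arithmetic, the next iterate satisfies $\xi(H_+)\le\xi(H)^2/2$. From every initial matrix of this kind, $\xi\le\delta\le1/2$ is reached in $O(n^2\log(1/\delta))$ operations, including the computation of the shifts.*

**Proof** Apply Theorem 4.1 with $\varepsilon=\xi^2\|H\|_F/2$. The iterates remain unreduced unless a shift is an eigenvalue, in which case $\xi$ becomes zero. One iteration costs $O(n^2\log(2/\xi))$ and at least doubles $\log(2/\xi)$. The costs incurred while $\xi>\delta$ are therefore bounded by a geometric sum. △

**Remark 4.3** Real matrices can be kept real. Suppose that $n>6$, $\|H\|\le1$ and $\varepsilon\le1$, and run the procedure with tolerance $\varepsilon^2/3$. An eigenvalue that is met exactly deflates in one single or double step. Otherwise one obtains a monic $p$ of degree $d\le3$ with
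$$|e\,p(H)^{-1}|\ge(3/\varepsilon^2)^d.$$
Dropping a root of modulus greater than $2$ does not decrease the left side, so assume there is none. The real polynomial $q=p\bar p$ then satisfies $|e\,q(H)^{-1}|\ge\varepsilon^{-2d}$. One entry of $e\,q(H_{2d})$ is the product of the last $2d$ subdiagonal entries. By Eq. 2, at most three real double steps make one of these at most $\varepsilon$ in modulus. □

For procedures that use the same information, the number three is optimal.

**Proposition 4.4 (two shifts)** *There is an absolute constant $c>0$ with the following property. Suppose that a deterministic procedure chooses $m\le n/2-3$ points adaptively, learns only the inner products among $e,y(\sigma_1),\dots,y(\sigma_m)$, and returns two shifts. Then for some unreduced $n\times n$ Hessenberg matrix $H$, no solve is singular and $|(H_j)_{n,n-1}|\ge c\|H\|$ for $j=1,2$.*

**Proof** Let $X$ be the Hilbert space of distributions in the Sobolev space $W^{-3,2}(\mathbb C)$ that are supported in the closed unit disc. Multiplication by $z$ is a bounded operator $Z$ on $X$. Fix a smooth $\psi\in X$ of norm one and put $v(\sigma)=\psi/(z-\sigma)$.

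For a test function $\varphi$, the pairing $\int\psi\varphi\,(z-\sigma)^{-1}dA$ and its first derivatives in $\sigma$ are bounded by a constant times $\|\varphi\|_{C^1}$. By Sobolev embedding, $v:\mathbb C\to X$ is bounded and Lipschitz. Define $v[a,a]$ as the weak derivative $\partial v/\partial\sigma$ at $a$. Then
$$(Z-a)v(a)=\psi,\qquad (Z-b)v[a,b]=v(a).$$
Using these identities when $|a|$ or $|b|$ exceeds $2\|Z\|$, one obtains an absolute $C$ with
$$|v(a)|\,\|Z-a\|\le C,\qquad |v[a,b]|\,\|(Z-a)(Z-b)\|\le C.$$
Also $|(Z-\lambda)\psi|\ge c_0>0$ for all $\lambda$, because $\psi$ and $Z\psi$ are independent. Applying $Z-a$ or $(Z-a)(Z-b)$ to $(Z-\lambda)w$ shows that
$$|(Z-\lambda)w|\ge(c_0/C)\,|w|\qquad\text{for }w=v(a),\ v[a,b]\text{ and all }\lambda. \tag{9}$$

Answer the procedure with $\psi$ and $v(\sigma)$ in place of $e$ and $y(\sigma)$. Let $\Sigma$ consist of its queries and its two shifts $a,b$. Let $V$ be spanned by $v(\sigma)$ and $v[\sigma,\sigma]$ for $\sigma\in\Sigma$, together with $Z^i\psi$ for $0\le i<n-2|\Sigma|$.

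Away from $\Sigma$, these are $\psi$ times independent rational functions. Multiplying those functions by $P=\prod_{\sigma\in\Sigma}(z-\sigma)^2$ identifies $V$ with the polynomials of degree less than $n$. The compression $A$ of $Z$ to $V$ agrees with $Z$ on degrees less than $n-1$, so it is a companion matrix. Perturb its characteristic polynomial slightly so that it has no root in $\Sigma$, keeping $\|A\|\le\|Z\|+1$.

The vector $\psi$ corresponds to $P$ and is now cyclic. Orthonormalizing its Krylov sequence, and numbering the basis backwards, represents $A$ as the action on rows of an unreduced Hessenberg matrix $H$ with $e=\psi$. This matrix reproduces all the answers given. By Lemma 2.1, the last subdiagonal entries of $H_1$ and $H_2$ have modulus $\min_\lambda|(A-\lambda)w|/|w|$, with $w=v(a)$ and $w=v[a,b]$ respectively. Since $Aw=Zw$, Eq. 9 completes the proof. △

### 4.2 Early deflation and finite precision

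A Hessenberg matrix can be deflated even when no subdiagonal entry is small. It is enough to have an approximate left eigenvector supported on the trailing coordinates (Braman *et al.*, 2002). If every point requested by the search is used as an actual shift, then all the rows that the search needs have this form.

The algorithm stores the iterate $H_t$, a row $x$ that is initially $e$, and rows $y_1,\dots,y_t$. A request for an old point is answered from storage. A request for a new point $\sigma_t$ is handled as follows.

1. Perform the QR step of Eq. 1.
2. Solve $y_tR_t=x$ by substitution on the last $\min(t,n)$ coordinates.
3. Multiply $x,y_1,\dots,y_{t-1}$ on the right by $Q_t$.

Multiplication by $Q_t$ extends the support of a row by at most one position to the left. After $t$ steps, $x$ is therefore supported on the last $t+1$ coordinates and each $y_i$ on the last $t$. In particular, the restricted solve in step 2 is legitimate.

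Floating point arithmetic means the standard binary model without overflow or underflow. Three standard facts are used (Higham, 2002, Section 3.6 and Chapters 8 and 19). Givens QR factorization is normwise backward stable. So is triangular substitution. Applying computed rotations or reflectors agrees with applying the associated exactly unitary matrix. In each case the relative normwise error is at most the unit roundoff times a fixed polynomial in $n$.

**Theorem 4.5 (early deflation)** *Let $H$ be any complex Hessenberg matrix and let $\varepsilon>0$. A deterministic algorithm performs $O(L)$ single-shift QR steps, followed by a unitary similarity on the last $O(L)$ coordinates and removal of the off-diagonal part of the last row. It returns a Hessenberg matrix $\tilde H$ with*
$$\tilde h_{n,n-1}=0,\qquad\|\tilde H-U^*HU\|\le\varepsilon$$
*for some unitary $U$. The shift $\sigma_{t+1}$ is computed from trailing blocks of order at most $t+1$ of the factors already formed. The cost is $O(n^2L+nL^2)$ operations. These statements hold in exact arithmetic, and in floating point arithmetic with $O(L+\log n)$ mantissa bits.*

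**Proof** Scale by a power of two so that $2\le\varepsilon<4$. Put $M=\|H\|$ and $\eta=\frac12(M+2)^{-3}$. Write $O(\gamma)$ for any quantity bounded by the unit roundoff times a fixed polynomial in $n$ and $M+2$. With $O(L+\log n)$ bits, all such quantities below are less than $\eta/1000$. In exact arithmetic they vanish.

Run the search on the stored rows. Interrupt it if the triangular block in step 2 is singular, and then let $w$ be a left null vector of that block, obtained by substitution from its last zero pivot. Also interrupt it if the computed norm of $y_t$ is at least $1$, and then let $w=y_t$. In both cases put $\lambda=\sigma_t$.

*The function being searched.* Let $Q_t$ denote the exactly unitary matrix associated with the computed step, and put $U_t=Q_1\cdots Q_t$. If step $t$ is not interrupted, define $g(\sigma_t)=y_tU_t^*$, using $y_t$ as first computed. Then $|g|\le2$. This function need not be close to the resolvent row of $H$, and Lemma 3.2 does not require it to be.

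Suppose that $t=O(L)$ and that all shifts so far have modulus $O(1/\eta)$. Then
$$H_{t-1}-\sigma_t=Q_tR_t+O(\gamma),\qquad H_t-\sigma_t=R_tQ_t+O(\gamma),$$
and the solve has residual $O(\gamma)|y_t|$. These errors add under the later unitary updates. Until an interruption, the stored quantities therefore satisfy
$$\begin{aligned}
H_t&=U_t^*HU_t+O(\gamma), & |x|&=1+O(\gamma),\\
y_i&=g(\sigma_i)U_t+O(\gamma), & y_i(H_t-\sigma_i)&=x+O(\gamma).
\end{aligned}\tag{10}$$

Consider a triangle $\{a_1,a_2,a_3\}$ of visited points, with radius at least $2^{-14}\eta^2$. Let $w_j$ be the computed divided difference of the stored rows at $a_1,\dots,a_j$, and put $w_0=x$. The Leibniz rule for divided differences, applied to the last relation in Eq. 10, gives
$$w_j(H_t-a_j)=w_{j-1}+O(\gamma),\qquad j=1,2,3. \tag{11}$$
The first three shifts are $-1,1,i$. For them Eq. 11 yields $w_3\,p_{\tau_0}(H_3)=x+O(\gamma)$, and hence $|g[\tau_0]|\ge\eta$.

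*The run is admissible.* Proceed by induction on the tests. If all earlier tests were admissible, Lemma 3.2 and Remark 3.3 supply the bounds on $t$, on the shifts and on the radii that were assumed above.

Each triangle has a parameter $s$ of the form $i^k(1+i)^l$, with $k,l\in\mathbb Z$. The bound on the radii then places all centres and vertices in $2^{-b}\mathbb Z[i]$ with $b=O(L)$. As their moduli are $O(1/\eta)$, they are computed exactly.

By Eq. 10, each computed $|g[\tau]|$ or $\Phi(\tau)$ has error $O(\gamma)$. The current triangle has $\Phi\ge\eta$. So the next test is admissible too. The search thus stops or is interrupted after $t=O(L)$ steps.

*Deflation.* If the search returns a triangle, take $j=2$ when the computed norm of $w_2$ is at least $1$, and $j=3$ otherwise. Then $|w_j|\ge0.99$ and $|w_{j-1}|\le1.01$. Put $w=w_j$ and $\lambda=a_j$. Eq. 11 gives
$$|w(H_t-\lambda)|\le1.1\,|w|. \tag{12}$$
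After an interruption, the same bound follows from $H_t-\sigma_t=R_tQ_t+O(\gamma)$.

The row $w$ is supported on the last $k=\min(t,n)$ coordinates. Choose a reflector $Y$ on these coordinates with $wY$ parallel to $e$. By Eq. 12, the off-diagonal part of the last row of $Y^*H_tY$ has norm at most $1.1+O(\gamma)$. Set it to zero, and restore Hessenberg form by reflectors on coordinates $n-k+1,\dots,n-1$. These reflectors leave the last coordinate fixed, so they may equally be applied before the removal. The total perturbation is at most $1.1+O(\gamma)\le\varepsilon$.

The QR steps cost $O(n^2L)$. The stored rows, the search and the final similarity cost $O(nL^2)$. △

**Corollary 4.6 (Schur form)** *Let $A\in\mathbb C^{n\times n}$ and $0<\delta\le1/2$, and put $\Lambda=\log_2(n/\delta)$. An upper triangular $T$ and a unitary $U$ with $\|A-UTU^*\|\le\delta\|A\|$ can be computed deterministically in either of the following ways.*

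*i) In exact arithmetic, with at most $3(n-1)$ QR steps and $O(n^3\Lambda)$ operations.*

*ii) In floating point arithmetic with $O(\Lambda)$ mantissa bits, using early deflation, $O(n\Lambda)$ QR steps and $O(n^3\Lambda+n^2\Lambda^2)$ operations. In this case the computed factor is within $\delta$ of $U$.*

**Proof** Assume $A\ne0$, reduce it to Hessenberg form, and take
$$\varepsilon=\frac{\delta\|A\|_F}{4n^{3/2}}\le\frac{\delta\|A\|}{4n}.$$
Deflate the last row of the active block repeatedly. For i), apply Theorem 4.1 to its trailing unreduced block. For ii), apply Theorem 4.5.

There are at most $n-1$ deflations, and their perturbations sum to at most $\delta\|A\|/4$. Every active block therefore has norm at most $2\|A\|$, so $L=O(\Lambda)$ each time. The remaining work consists of the initial reduction and of applying and accumulating unitary transformations. It fits within the stated counts, and with $O(\Lambda)$ bits its relative rounding error is at most $\delta/4$. △

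## 5 Conclusions

A shifted QR algorithm can be made to converge rapidly on every complex matrix, including defective ones, with neither randomness nor a preliminary perturbation. The ascent lemma uses only boundedness, which is why no condition number appears. For the same reason, the forward instability of QR steps (Parlett & Le, 1993) does not affect Theorem 4.5.

The results are theoretical. With the mesh used here, the constant multiplying $L$ in the number of solves is of order $10^{10}$, and no attempt has been made to reduce it. The deflation in Theorem 4.5 uses an explicit approximate eigenvector, whereas current software tests Ritz vectors, and no convergence claim is made for that software. Two questions are left open. The first is whether a small mesh can replace the present one. The second is whether a strategy with a window of fixed size can converge rapidly with neither trial solves nor early deflation. By Proposition 2.2, such a strategy could not be conventional.
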